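# MINIMAX REGRESSION UNDER COMMON NOISE ON SOBOLEV–HERMITE BALLS: RECOVERING THE LEVEL FROM THE TAILS OF THE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=b(X_i)+\sqrt\rho\,\varepsilon_0+\sqrt{1-\rho}\,\varepsilon_i$, $i=1,\dots,n$, with an *i.i.d.* design of law $P$, standard Gaussian noises and known $\rho\in(0,1)$. The common noise $\varepsilon_0$ masks the level $\mathbb Eb(X_1)$, which earlier work assumes known or estimates from replicates. We let $b$ range over a Sobolev–Hermite ball of regularity $s>1/2$ and radius $L$, and find, for every $P$, the order of the minimax risks for the level and for $b$ in $\mathbb L^2(P)$. They tend to zero if and only if $P$ has unbounded support. For a standard Gaussian design, both are equivalent to $(s+\frac12)L^2(2\log n)^{-s-1/2}$, whatever $\rho$. For a design density $f$ of order $(1+|x|)^{-a}$, the common noise slows down the estimation of $b$ if and only if $a$ exceeds an explicit threshold $a_c(s)\in[1+\sqrt2,3)$. If in addition $|x|^af(x)$ has a limit, adaptation to $s$ in this regime costs a power of $\log n$, although the loss is integrated. We compute the exact adaptive constant and attain it with an estimator that knows neither the ball nor the design.

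**MSC2020** *Subject classifications.* 62G08 - 62C20

*Key words and phrases.* Common noise, Hermite basis, Identification at infinity, Minimax lower bounds, Sharp adaptation.

## 1. Introduction

We observe $(X_i,Y_i)$, $i=1,\dots,n$, with
$$Y_i=b(X_i)+\xi+\sigma\varepsilon_i,\qquad \xi=\sqrt\rho\,\varepsilon_0,\quad\sigma^2=1-\rho.\tag{1}$$
The $X_i$ are real-valued and *i.i.d.* with law $P$. The variables $\varepsilon_0,\dots,\varepsilon_n$ are *i.i.d.* $\mathcal N(0,1)$ and independent of the design, and $\rho\in(0,1)$ is known. We call $\theta(b)=\int b\,dP$ the *level* of the unknown function $b$.

Comte and Genon-Catalot (2025) introduced this model, with general noise laws. They proved bias-variance bounds for generalized least squares estimators, in a norm which gives the squared level a weight of order $1/n$ only. They regard the level as not identifiable and assume it known. Comte and Neubert (2026) estimate it from $J$ independent replicates, with a risk of order $1/J$, and point out that this correction is not fully satisfactory. We ask how far these results can be pushed for the ordinary loss $\|\widehat b-b\|_P^2=\int(\widehat b-b)^2dP$ when the level is unknown. We know of no minimax result on this question for the classes considered below.

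If constants may be added to $b$, the level is indeed lost. This agrees with Yang (2001), whose minimax rates under dependent errors are the worse of two terms, one depending only on the class and one only on the errors. But the estimators of the two papers above are Hermite expansions, and the natural classes for such expansions lie in $\mathbb L^2(\mathbb R,dx)$. Their members are small at infinity, so that responses at remote design points carry information on $\xi$. We determine how much. The answer depends jointly on the class and on the tails of the design.

The mechanism is related to identification at infinity in sample selection models (Chamberlain (1986), Heckman (1990), Andrews and Schafgans (1998), Goh (2017)). It is also classical that the estimation of a mean is linked to the presence of constants in a reproducing kernel space (see *e.g.* Dette and Zhigljavsky (2021)). Our reduction to a variational problem is a random design version of the duality between linear estimation and optimal recovery (Donoho (1994)). The treatment of adaptation uses ideas developed for pointwise estimation by Lepski (1990), Brown and Low (1996) and Tsybakov (1998).

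In Section 2, Theorem 1 gives the order of the minimax risks for every design. Section 3 treats two families of designs. Theorem 2 gives the exact asymptotic risk for light tails, and Theorem 3 locates a phase transition for polynomial tails. In Section 4, we build an estimator from the ranks of the $|X_i|$. Theorem 4 shows that, for polynomial tails, it is sharp adaptive for the level, and also for $b$ beyond the transition. Section 5 gives the optimal rates with replicates, and Section 6 contains concluding remarks. Proofs are in Section 7, and Section 8 collects facts on Sobolev–Hermite spaces.

## 2. Minimax risks for an arbitrary design

We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R,dx)$ and $\langle x\rangle=(1+x^2)^{1/2}$. We set $t(\mathbf X)=(t(X_1),\dots,t(X_n))^\top$, $\mathbf Y=(Y_1,\dots,Y_n)^\top$ and $\mathbf 1=(1,\dots,1)^\top$. The positive constants $c,C$ do not depend on $n$ or $b$.

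**2.1. Function class and risks.** Let $(\varphi_j)_{j\ge0}$ be the orthonormal Hermite basis. For $t=\sum_ja_j\varphi_j$, set
$$\|t\|_s^2=\sum_{j\ge0}(2j+1)^sa_j^2,\qquad W^s=\{t:\|t\|_s<\infty\},\qquad W^s(L)=\{t:\|t\|_s\le L\}.$$
Throughout, $s>1/2$. Then $W^s$ is a Hilbert space of continuous functions. Its reproducing kernel $G$ satisfies $\kappa^2:=\sup_xG(x,x)<\infty$ (see (10)), so that $\|b\|_\infty\le\kappa L$ on $W^s(L)$. We put $B=1+\kappa^2L^2$ and study
$$\mathcal E_n=\inf_{\widehat\theta}\sup_{b\in W^s(L)}\mathbb E_b(\widehat\theta-\theta(b))^2,\qquad \mathcal R_n=\inf_{\widehat b}\sup_{b\in W^s(L)}\mathbb E_b\|\widehat b-b\|_P^2 .$$
In these infima, estimators may depend on $s$, $L$ and $P$. Taking $\widehat\theta=\int\widehat b\,dP$ shows that $\mathcal E_n\le\mathcal R_n$.

**2.2. Prediction of the common noise.** Let $\Sigma=\sigma^2\mathrm{Id}_n+L^2(G(X_i,X_j))_{i,j\le n}$ and
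$$\widehat\xi=\frac{\mathbf 1^\top\Sigma^{-1}\mathbf Y}{1/\rho+\mathbf 1^\top\Sigma^{-1}\mathbf 1}.$$
This statistic does not use $P$. Its accuracy is governed by the cost of imitating a constant,
$$K(u)=\min_{t\in W^s}\left\{u\|1-t\|_P^2+\|t\|_s^2/L^2\right\}\le u,\qquad u>0.$$

**Proposition 1.** *For every $P$,*
$$\sup_{b\in W^s(L)}\mathbb E_b(\widehat\xi-\xi)^2\le\frac1{1/\rho+K(n/B)}.\tag{2}$$
*Moreover, for $M>1$ and $u=Mn/\sigma^2$,*
$$\mathcal E_n\ge\frac{(1-M^{-1/2})\big(1-\sqrt{K(u)/u}\big)^2}{M/\rho+K(u)}.\tag{3}$$

To evaluate $K$, we cut the line at the points $\pm\sqrt k$. Define
$$I_k=\{x:k\le x|x|<k+1\},\quad\omega_k=(1+|k|)^{s-1/2},\quad N(u)=\sum_{k\in\mathbb Z}\min\{uP(I_k),\omega_k\}.$$
Thus $N(n)$ is an effective sample size, in which the cell $I_k$ counts for at most $\omega_k$ observations.

**Lemma 1.** *For every $P$ and $u>0$, we have $cN(u)\le K(u)\le CN(u)$, where $c$ and $C$ depend only on $s$ and $L$.*

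**2.3. Estimation up to a constant.** Set $g=b+\xi$. We estimate $g$ by a device from online prediction (Vovk (2001), Forster and Warmuth (2002)), which needs no stability condition. Let $V$ be a finite-dimensional space of measurable functions containing the constants. Given $x$, put $X_{n+1}=x$ and let $\Pi$ be the orthogonal projector of $\mathbb R^{n+1}$ onto $\{(v(X_i))_{i\le n+1}:v\in V\}$. Define $\widehat g_V(x)=\sum_{i\le n}\Pi_{n+1,i}Y_i$.

**Proposition 2.** *For every $P$ and every bounded $b$,*
$$\mathbb E_b\|\widehat g_V-g\|_P^2\le2\inf_{v\in V}\|b-v\|_P^2+2(2+\|b\|_\infty^2)\frac{\dim V}{n+1}.$$

**2.4. Order of the risks.** Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the operator $\Psi$ with kernel $G$ on $\mathbb L^2(P)$, completed by zeros if necessary. The usual effective dimension is $D_n=\max\{m\ge1:n\mu_m\ge m\}$. It is well defined for large $n$, and $D_n\le\kappa\sqrt n$ because $\sum_m\mu_m\le\kappa^2$.

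**Theorem 1.** *Let $s>1/2$, $L>0$, and let $P$ be any probability on $\mathbb R$. For all large $n$, with constants depending only on $s,L,\rho$,*
$$\mathcal E_n\asymp\frac1{N(n)},\qquad\mathcal R_n\asymp\frac{D_n}n+\frac1{N(n)}.$$
*If $\xi$ were observed, the minimax risk for $b$ would be of order $D_n/n$. Each of $\mathcal E_n$ and $\mathcal R_n$ tends to zero if and only if the support of $P$ is unbounded.*

The price of the common noise is therefore the additive term $1/N(n)$.

## 3. Two families of designs

In this section and the next, $P$ has a density $f$.

**3.1. Light tails.**

**Theorem 2.** *Let $s>1/2$ and assume that $\log f(x)\sim-c_0|x|^q$ as $|x|\to\infty$, for some $c_0,q>0$. Then, for every $\rho\in(0,1)$,*
$$\mathcal E_n\sim\mathcal R_n\sim\Big(s+\frac12\Big)L^2\Big(\frac{c_0}{\log n}\Big)^{(2s+1)/q}.$$

Without common noise, the risk is $O(n^{-1/2})$ for every design. Here an arbitrarily small $\rho>0$ makes it logarithmic, with a constant free of $\rho$. Comte and Genon-Catalot (2025) simulate a beta design and a Gaussian design. On $W^s(L)$, uniform consistency is impossible for the first and possible for the second, at the rate $(\log n)^{-s-1/2}$.

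**3.2. Polynomial tails.** Assume that, for some $a>1$,
$$c\langle x\rangle^{-a}\le f(x)\le C\langle x\rangle^{-a},\qquad x\in\mathbb R.\tag{4}$$
Set
$$\gamma=\frac{2s+1}{2s+a},\qquad \psi_n=\begin{cases}n^{-2s/(2s+1)}&\text{if }a>2s,\\ (\log n/n)^{2s/(2s+1)}&\text{if }a=2s,\\ n^{-(2s+a)/(2s+a+2)}&\text{if }a<2s.\end{cases}$$

**Theorem 3.** *Let $s>1/2$ and assume (4). Then*
$$D_n/n\asymp\psi_n,\qquad\mathcal E_n\asymp n^{-\gamma},\qquad\mathcal R_n\asymp\psi_n+n^{-\gamma}.$$
*In particular, $\mathcal R_n$ has the same order as when $\xi$ is observed if and only if*
$$a\le a_c(s):=\max\left\{2+\frac1{2s},\ \frac{1-2s+\sqrt{(2s+1)(2s+9)}}2\right\}.$$

The first term of the maximum decreases from $3$, the second increases to $3$, and they cross at the value $1+\sqrt2$. Hence, for every $s>1/2$, the common noise leaves the rate unchanged for a Cauchy design. It worsens the rate for every Student design with at least two degrees of freedom.

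## 4. Sharp adaptive estimation

The estimators of this section depend only on the data and on $\rho$. We take $n\ge3$.

**4.1. A predictor based on ranks.** Order the observations so that $|X_{(1)}|\ge\dots\ge|X_{(n)}|$, and let $Y_{(i)}$ be the response attached to $X_{(i)}$. Let $\mathcal K$ be the set of integer powers of $1+1/\log n$ lying in $[1,n/\log n]$. For $k\in\mathcal K$, define weights with sum one by
$$w_{k,i}\ \propto\ \frac{\mathbf 1_{\{i\le k\log n\}}}{1+(i/k)^{p_k}},\qquad p_k=\frac{\log n}{\log(n/k)},$$
and set
$$\widehat\xi_k=\sum_iw_{k,i}Y_{(i)},\qquad S_k^2=\sigma^2\sum_iw_{k,i}^2,\qquad\lambda_k=S_k\sqrt{2\log(n/k)}.$$
Start from the value $0$ and go through $\mathcal K$ in decreasing order. At each step, replace the current value by the nearest point of $[\widehat\xi_k-\lambda_k,\widehat\xi_k+\lambda_k]$. Call $\widetilde\xi$ the final value, and set $\widetilde\theta=\bar Y_n-\widetilde\xi$.

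The exponent $p_k$ is the key to sharp adaptation. In terms of ranks, the optimal weights turn out to be proportional to $1/(1+(i/k)^{1/(1-\gamma)})$, with $k=n^{\gamma+o(1)}$. Their shape can thus be read from their scale, and a one-parameter family serves all balls and all polynomial tails.

**4.2. The estimator of $b$.** Let $\mathcal A_0=[-1,1]$ and $\mathcal A_j=\{2^{j-1}<|x|\le2^j\}$ for $j\ge1$. Given integers $l,d\ge1$ and $\beta\ge0$, cut each component of $\mathcal A_j$, $0\le j\le l$, into $\lceil2^j/h_j\rceil$ equal intervals, where $h_j=2^{-l-\beta(l-j)}$. Let $V(l,\beta,d)$ be spanned by the constants and by the piecewise polynomials of degree less than $d$ on this partition, extended by zero. Such graded spaces are in the spirit of Birman and Solomyak (1967).

With $\ell=\lceil\log n\rceil$, consider the $O(\log^4n)$ spaces such that $l,d\le\ell$ and $\beta\in\{0,1/\ell,2/\ell,\dots,\ell\}$. For each of them, compute $\widehat g_V$ on the first half of the sample and clip it to $[-\log n,\log n]$. Let $\widetilde g$ be the candidate with the smallest residual sum of squares on the second half. Set $\widetilde b=\widetilde g-\widetilde\xi$.

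**4.3. The exact adaptive risk.** Assume (4) and
$$|x|^af(x)\to A\quad\text{as }|x|\to\infty.\tag{5}$$
Define
$$\Delta_n^2=\frac{(2s+a)\sin(\pi\gamma)}{2\pi}\Big(\frac{L^2}{1-\gamma}\Big)^{1-\gamma}\Big(\frac{\zeta_n}{A\gamma}\Big)^{\gamma},\qquad\zeta_n=2(1-\gamma)(1-\rho)\frac{\log n}n.\tag{6}$$

**Theorem 4.** *Assume (4) and (5), and let $s>1/2$, $L>0$.*

*(i) Uniformly in $b\in W^s(L)$,*
$$\mathbb E_b(\widetilde\theta-\theta(b))^2\le(1+o(1))\Delta_n^2,\qquad\big(\mathbb E_b\|\widetilde b-b\|_P^2\big)^{1/2}\le(1+o(1))\Delta_n+C\sqrt{\psi_n}.$$

*(ii) Every sequence of estimators of $\theta(b)$, or of $b$, whose risk at $b=0$ is at most $n^{-1+o(1)}$ has maximal risk at least $(1-o(1))\Delta_n^2$ on $W^s(L)$.*

Call an estimator *adaptive* if it is minimax within a factor $n^{o(1)}$ on every ball $W^s(L)$, $s>1/2$. By (i), $\widetilde\theta$ and $\widetilde b$ are adaptive. The exponents in Theorem 3 tend to $1$ as $s\to\infty$, so (ii) applies to every adaptive estimator, even one that knows $f$.

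Consequently, for $a<a_c(s)$, $\widetilde b$ attains the minimax rate. For $a>a_c(s)$, its maximal risk is equivalent to $\Delta_n^2\asymp(\log n)^\gamma\mathcal R_n$, and no adaptive estimator improves on the constant.

## 5. Repeated measurements

Comte and Neubert (2026) observe $J$ independent copies of the whole sample (1):
$$Y_{i,j}=b(X_{i,j})+\xi_j+\sigma\varepsilon_{i,j},\qquad i\le n,\ j\le J.$$

**Proposition 3.** *Let $s>1/2$ and let $P$ be arbitrary. When $nJ$ is large enough, the minimax risks on $W^s(L)$ for the level and for $b$ are respectively of order*
$$\frac1{J+N(nJ)}\qquad\text{and}\qquad\frac{D_{nJ}}{nJ}+\frac1{J+N(nJ)},$$
*with constants depending only on $s,L,\rho$.*

Under (4), the rate $1/J$ of the empirical mean is therefore suboptimal whenever $J=o(n^{(2s+1)/(a-1)})$.

## 6. Concluding remarks

On Sobolev–Hermite balls, the level need not be known, and the cost of estimating it ranges from negligible to prohibitive according to the tails of the design. The decay of $b$ at infinity is essential: our results say nothing about linear or periodic functions. The lower bounds and Theorem 4 use Gaussian noises, whereas (2) and Proposition 2 use only two moments. In Theorems 1 and 2, the estimator of $b$ uses $P$ to choose $V$, and the estimators in Proposition 3 also use $P$. We have not treated $s\le1/2$, nor the exact non-adaptive constant for polynomial tails.

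## 7. Proofs

**7.1. Proof of Proposition 1.** If $S$ is a positive invertible operator on a Hilbert space and $e$ is a vector, then
$$\min_v\left\{\rho(1-\langle v,e\rangle)^2+\langle v,Sv\rangle\right\}=\frac1{1/\rho+\langle e,S^{-1}e\rangle},\tag{7}$$
and the minimizer is $S^{-1}e$ times the right-hand side.

We have $\Psi=\iota\iota^*$, where $\iota:W^s\to\mathbb L^2(P)$ is the natural map. Thus the orthonormal eigenfunctions $e_m$ with $\mu_m>0$ may be taken in $W^s$, where they are orthogonal and $\|e_m\|_s^2=1/\mu_m$. Minimizing coordinate by coordinate gives
$$K(u)=\langle1,(u^{-1}+L^2\Psi)^{-1}1\rangle_P.\tag{8}$$

*Upper bound.* Let $\mathbf w\in\mathbb R^n$ depend only on the design. For $b\in W^s(L)$, the reproducing property yields
$$\begin{aligned}\mathbb E_b[(\mathbf w^\top\mathbf Y-\xi)^2\mid\mathbf X]&=\rho(1-\mathbf w^\top\mathbf 1)^2+\sigma^2|\mathbf w|^2+(\mathbf w^\top b(\mathbf X))^2\\&\le\rho(1-\mathbf w^\top\mathbf 1)^2+\mathbf w^\top\Sigma\mathbf w.\end{aligned}$$
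By (7), the weights of $\widehat\xi$ minimize the last expression. We may therefore bound its risk by inserting $w_i=v(X_i)/n$, for any $v\in\mathbb L^2(P)$. For these weights,
$$\mathbb E(1-\mathbf w^\top\mathbf 1)^2\le(1-\langle v,1\rangle_P)^2+\frac{\|v\|_P^2}n,\qquad\mathbb E\,\mathbf w^\top\Sigma\mathbf w\le\frac{\sigma^2+\kappa^2L^2}n\|v\|_P^2+L^2\langle v,\Psi v\rangle_P.$$
Hence the risk is at most $\rho(1-\langle v,1\rangle_P)^2+\langle v,(B/n+L^2\Psi)v\rangle_P$. Minimizing in $v$ with (7) and (8) proves (2).

*Lower bound.* The covariance matrix of the noise is $R=\sigma^2\mathrm{Id}_n+\rho\mathbf 1\mathbf 1^\top$, and
$$\mathbf x^\top R^{-1}\mathbf x=\min_{y\in\mathbb R}\{y^2/\rho+|\mathbf x-y\mathbf 1|^2/\sigma^2\}.$$
For $b=\delta t$, the choice $y=\delta$ gives
$$Q:=b(\mathbf X)^\top R^{-1}b(\mathbf X)\le\frac{\delta^2}\rho+\frac{\delta^2}{\sigma^2}\sum_{i=1}^n(1-t(X_i))^2.\tag{9}$$
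Let $t$ attain $K(u)$ and let $\delta^{-2}=M/\rho+K(u)$. Then $\pm\delta t\in W^s(L)$ and $\mathbb EQ\le\delta^2(1/\rho+K(u)/M)=1/M$. Given the design, the total variation distance between the laws under $\pm\delta t$ is at most $\sqrt Q$. The unconditional distance is thus at most $M^{-1/2}$.

Since $(y-\vartheta)^2+(y+\vartheta)^2\ge2\vartheta^2$, the average of the two risks of any estimator is at least $(1-M^{-1/2})\delta^2\theta(t)^2$. Finally, $\theta(t)\ge1-\|1-t\|_P\ge1-\sqrt{K(u)/u}$. □

**7.2. Proof of Lemma 1.** On $I_k$, we have $\langle x\rangle\asymp|I_k|^{-1}\asymp(1+|k|)^{1/2}$, so that $\omega_k\asymp|I_k|^{1-2s}$. By (15) and Lemma 2(i) of the Appendix,
$$\sum_k\omega_k\sup_{I_k}t^2\le C\sum_k\Big(\int_{I_k}\langle x\rangle^{2s}t^2+[t]_{I_k}^2\Big)\le C\|t\|_s^2.\tag{10}$$
On each cell, either $\sup_{I_k}|t|\ge1/2$, or $(1-t)^2\ge1/4$ throughout the cell. This proves $K(u)\ge cN(u)$.

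Conversely, the set $\mathcal S=\{k:uP(I_k)>\omega_k\}$ is finite. Adjacent cells have comparable lengths. Hence there is a smooth nonnegative partition of unity $(\chi_k)$, with $\chi_k$ supported in $I_{k-1}\cup I_k\cup I_{k+1}$ and $|\chi_k^{(q)}|\le C_q|I_k|^{-q}$ for all $q$. Let $t$ be the sum of the $\chi_k$ such that $\mathrm{dist}(k,\mathcal S)\le1$. Then $0\le t\le1$, and $t=1$ on $I_k$ for $k\in\mathcal S$. By Lemma 2(iv),
$$K(u)\le u\sum_{k\notin\mathcal S}P(I_k)+C\sum_{k\in\mathcal S}\omega_k\le CN(u).\qquad\square$$

**7.3. Proof of Proposition 2.** Add an observation $(X_{n+1},Y_{n+1})$ following (1) with the same $\xi$, and work with vectors of $\mathbb R^{n+1}$. Then $\widehat g_V(X_{n+1})=(\Pi\mathbf Y)_{n+1}-\Pi_{n+1,n+1}Y_{n+1}$. By exchangeability,
$$\mathbb E_b\|\widehat g_V-g\|_P^2\le\frac2{n+1}\mathbb E_b\Big[|\Pi\mathbf Y-g(\mathbf X)|^2+\sum_i\Pi_{i,i}^2Y_i^2\Big].$$
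As $\Pi\mathbf 1=\mathbf 1$, the first term in the bracket has expectation
$$\mathbb E|(\mathrm{Id}-\Pi)b(\mathbf X)|^2+\sigma^2\mathbb E\,\mathrm{Tr}\,\Pi\le(n+1)\inf_{v\in V}\|b-v\|_P^2+\dim V.$$
For the second, use $\mathbb E_b[Y_i^2\mid\mathbf X]\le1+\|b\|_\infty^2$ and $\sum_i\Pi_{i,i}^2\le\mathrm{Tr}\,\Pi\le\dim V$. □

**7.4. Proof of Theorem 1.** We have $1\le N(n)\le n$, and $N(u)\le N(Mu)\le MN(u)$ for $M\ge1$. Moreover, $N(u)=o(u)$ by dominated convergence. Thus Lemma 1 and (3), with $M=4$, give $\mathcal R_n\ge\mathcal E_n\ge c/N(n)$ for large $n$. Since
$$\mathbb E_b(\bar Y_n-\xi-\theta(b))^2\le B/n,\tag{11}$$
the estimator $\bar Y_n-\widehat\xi$ has risk at most $C/N(n)$, by (2).

Take $V=\mathrm{span}(1,e_1,\dots,e_{D_n})$. On $W^s(L)$,
$$\inf_{v\in V}\|b-v\|_P^2\le L^2\mu_{D_n+1}\le L^2(D_n+1)/n.$$
Proposition 2 gives $\mathbb E_b\|\widehat g_V-g\|_P^2\le CD_n/n$. This is the upper bound when $\xi$ is observed. Otherwise, we use $\widehat g_V-\widehat\xi$ and obtain
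$$\mathcal R_n^{1/2}\le K(n/B)^{-1/2}+C(D_n/n)^{1/2}.\tag{12}$$

For the remaining lower bound, reveal $\xi$. Consider the functions $b=\delta\sum_{m\le D_n}\pm e_m$, with $\delta=\min(L,\sigma/2)/\sqrt n$. They satisfy $\|b\|_s^2\le\delta^2D_n/\mu_{D_n}\le L^2$. Changing one sign produces a Kullback divergence $2n\delta^2/\sigma^2\le1/2$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) then bounds the minimax risk from below by $cD_n\delta^2$.

Lastly, $D_n/n\to0$ for every $P$. As $\omega_k\ge1$, we have $N(n)\to\infty$ if and only if infinitely many cells have positive mass. □

**7.5. Proof of Theorem 2.** Set $\tau_u=(\log u/c_0)^{1/q}$. We first show that
$$K(u)\sim\frac{2\tau_u^{2s+1}}{(2s+1)L^2}.\tag{13}$$
Fix $\eta\in(0,1)$. Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi(y)=1$ for $|y|\le1+\eta$ and $\chi(y)=0$ for $|y|\ge1+2\eta$. We have $uP(|X_1|>(1+\eta)\tau_u)\to0$. With $t=\chi(\cdot/\tau_u)$, Lemma 2(iii) gives
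$$K(u)\le(1+o(1))\frac{2((1+2\eta)\tau_u)^{2s+1}}{(2s+1)L^2}.$$

Conversely, Lemma 2(ii) and pointwise minimization in $t(x)$ give, for $T$ large enough,
$$(1+\eta)K(u)\ge\int_{T<|x|<(1-\eta)\tau_u}\Big(\frac1{uf(x)}+\frac{L^2}{|x|^{2s}}\Big)^{-1}dx.$$
For $T$ large, $uf(x)$ exceeds a positive power of $u$ on this domain. The integrand is therefore uniformly equivalent to $|x|^{2s}/L^2$. Letting $\eta\to0$ proves (13).

In particular, $K(Mu)\sim K(u)\to\infty$ for every $M>0$. Letting $n\to\infty$ and then $M\to\infty$ in (3) yields $\liminf K(n)\mathcal E_n\ge1$. Since $D_n\le\kappa\sqrt n$, (12) yields $\limsup K(n)\mathcal R_n\le1$. We conclude with $\mathcal E_n\le\mathcal R_n$. □

**7.6. Proof of Theorem 3.** Under (4), $P(I_k)\asymp(1+|k|)^{-(a+1)/2}$. Splitting the sum which defines $N(n)$ at $|k|=n^{2/(2s+a)}$ gives $N(n)\asymp n^\gamma$.

To evaluate $D_n$, take $V=V(l,\beta,d)$ with $\beta=a/(2s)$ and $d=\lceil s\rceil$. Set $\nu_l=2^{-(2s+a)l}$. The intervals $I\subset\mathcal A_j$ of the partition have length of order $h_j$, so that
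$$f(x)|I|^{2s}\asymp2^{-ja}h_j^{2s}=\nu_l,\qquad x\in I.$$
Their total number $m_l$ is of order $2^{l(1+\beta)}\sum_{j\le l}2^{j(1-\beta)}$. This is of order
$$\nu_l^{-1/(2s)}\ \text{ if }a>2s,\qquad l\,\nu_l^{-1/(2s)}\ \text{ if }a=2s,\qquad\nu_l^{-2/(2s+a)}\ \text{ if }a<2s.$$

We use (16) on each interval, and $f(x)\le C\nu_l|x|^{2s}$ for $|x|>2^l$. With Lemma 2(i), this gives
$$\inf_{v\in V}\|t-v\|_P^2\le C\nu_l\|t\|_s^2.\tag{14}$$
Next, let $\chi_I$ be a fixed smooth bump rescaled to $I$. Since $|I|\langle x\rangle\le C$ on $I$, Lemma 2(iv) shows that $t=\sum_Ic_I\chi_I$ satisfies
$$\|t\|_P^2\ge c\nu_l\sum_Ic_I^2|I|^{1-2s}\ge c\nu_l\|t\|_s^2.$$
By the min-max principle, $\mu_{dm_l+2}\le C\nu_l$ and $\mu_{m_l}\ge c\nu_l$. Therefore
$$\min(m_l,\lfloor cn\nu_l\rfloor)\le D_n\le\max(dm_l+1,Cn\nu_l).$$
Choosing $l$ such that $m_l\asymp n\nu_l$, we get $D_n/n\asymp\nu_l\asymp\psi_n$. The rates now follow from Theorem 1.

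Finally, $n^{-\gamma}=O(\psi_n)$ fails exactly when $\gamma$ is smaller than both $2s/(2s+1)$ and $(2s+a)/(2s+a+2)$. These conditions read $a>2+1/(2s)$ and $a^2+(2s-1)a-6s-2>0$, that is, $a>a_c(s)$. □

**7.7. Proof of Theorem 4(i).** Set
$$p=\frac1{1-\gamma}=\frac{2s+a}{a-1},\qquad\Lambda=AL^2\Big(\frac{a-1}{2A}\Big)^p,\qquad z_n=\Big(\frac{(1-\gamma)\zeta_n}{\gamma\Lambda}\Big)^{1/p}.$$
We use the Beta integrals
$$I_*:=\int_0^\infty\frac{dz}{1+z^p}=\frac{\pi(1-\gamma)}{\sin(\pi\gamma)},\quad\int_0^\infty\frac{dz}{(1+z^p)^2}=\gamma I_*,\quad\int_0^\infty\frac{z^p\,dz}{(1+z^p)^2}=(1-\gamma)I_*.$$
Substitution in (6) shows that $\Delta_n^2=\zeta_n/(\gamma I_*z_n)$. Choose $k_*\in\mathcal K$ with $k_*\sim nz_n$, so that $k_*\asymp n^\gamma(\log n)^{1-\gamma}$. All the bounds below are uniform in $b\in W^s(L)$.

**Step 1. Decomposition.** Write $\widehat\xi_k-\xi=\bar b_k+S_kZ_k$, where $\bar b_k=\sum_iw_{k,i}b(X_{(i)})$. The ranks depend only on the design, so $Z_k$ is standard Gaussian.

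After projection on an interval, the distance to $\xi$ is at most the larger of the previous distance and the distance from $\xi$ to that interval. Applying this to the steps which follow $k_*$, we get
$$|\widetilde\xi-\xi|\le\lambda_{k_*}+\max_{k\le k_*}|\bar b_k|+S_{k_*}|Z_{k_*}|+\max_{k\in\mathcal K}(S_k|Z_k|-\lambda_k)_+.$$
The unnormalized weights are at most $1$, and at least $1/2$ for $i\le k$. Hence $\sum_iw_{k,i}^2\le4/k$. As $\mathbb E(|Z_k|-y)_+^2\le e^{-y^2/2}$ for $y\ge0$, the last term has second moment at most $4|\mathcal K|/n=O(\log^2n/n)$. The third term has second moment at most $4/k_*=O(\Delta_n^2/\log n)$. Both are $o(\Delta_n^2)$.

**Step 2. The weights.** Set $c_i=\Gamma(i)/\Gamma(i+p)$, so that $c_i\sim i^{-p}$, and let $\Theta_k=\sum_iw_{k,i}^2/c_i$. For every $k$, we have $\Theta_k\le Ck^{p-1}\log^pn$. This is $o(k_*^{p-1})$ uniformly in $k\le k_*(\log n)^{-2p/(p-1)}$.

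For the other $k\le k_*$, we have $k\to\infty$ and $p_k\to p$ uniformly. Fix $p'\in((p+1)/2,p)$. For large $n$, $1/(1+z^{p_k})\le\min(1,z^{-p'})$, so dominated convergence applies to the Riemann sums. It gives, uniformly in these $k$,
$$\sum_iw_{k,i}^2\sim\frac\gamma{I_*k},\qquad\Theta_k\sim\frac{(1-\gamma)k^{p-1}}{I_*}.$$
Since $\log(n/k_*)\sim(1-\gamma)\log n$, it follows that
$$\lambda_{k_*}^2\sim\frac{\gamma\zeta_n}{I_*z_n}=\gamma^2\Delta_n^2,\qquad\max_{k\le k_*}\Theta_k\sim\frac{(1-\gamma)k_*^{p-1}}{I_*}.$$

**Step 3. Simultaneous control of the biases.** Let $\bar F(x)=\mathbb P(|X_1|>|x|)$. By (5), $\bar F(x)\sim2A|x|^{1-a}/(a-1)$, whence $f(x)\bar F(x)^{-p}\sim\Lambda|x|^{2s}/L^2$. Fix $\eta>0$. By Lemma 2(ii), there is $T$ such that
$$\int_{|x|>T}b^2f\bar F^{-p}\le(1+\eta)\Lambda\qquad\text{for all }b\in W^s(L).$$
Define $U=\sum_ic_ib^2(X_{(i)})\mathbf 1_{\{|X_{(i)}|>T\}}$. Given $X_1=x$, the rank $\mathsf r$ of $X_1$ is one plus a binomial variable with parameters $n-1$ and $\bar F(x)$. As $c_i=\Gamma(p)^{-1}\int_0^1(1-z)^{i-1}z^{p-1}dz$,
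$$\mathbb E[c_{\mathsf r}\mid X_1=x]=\frac1{\Gamma(p)}\int_0^1(1-z\bar F(x))^{n-1}z^{p-1}dz\le\big((n-1)\bar F(x)\big)^{-p}.$$
Therefore $\mathbb EU\le n(n-1)^{-p}(1+\eta)\Lambda$.

By Hoeffding's inequality, for large $n$, more than $k_*\log n$ design points lie outside $[-T,T]$ with probability at least $1-e^{-cn}$. On this event, the Cauchy–Schwarz inequality gives $\bar b_k^2\le\Theta_kU$ for all $k\le k_*$. Off this event, $|\bar b_k|\le\kappa L$. By Step 2,
$$\mathbb E\max_{k\le k_*}\bar b_k^2\le(1+\eta+o(1))\frac{(1-\gamma)\Lambda z_n^{p-1}}{I_*}=(1+\eta+o(1))(1-\gamma)^2\Delta_n^2.$$
We apply Minkowski's inequality in Step 1 and let $\eta\to0$. This gives
$$\big(\mathbb E_b(\widetilde\xi-\xi)^2\big)^{1/2}\le\big(\gamma+(1-\gamma)+o(1)\big)\Delta_n.$$
With (11), the bound for $\widetilde\theta$ follows.

**Step 4. Selection of the space.** It remains to prove that $\mathbb E_b\|\widetilde g-g\|_P^2\le C\psi_n$.

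The index $l$ chosen in Section 7.6 satisfies $16^l\le Cn$, so that $l\le\ell$ for large $n$. Rounding $\beta=a/(2s)$ to the grid changes each $h_j$ by a factor at most $2$. This preserves (14) and the order of the dimension. By Proposition 2, one of the $\widehat g_V$ has risk $O(\psi_n)$. Clipping adds at most $(\kappa L+|\xi|-\log n)_+$ to the pointwise error, and this variable has second moment $o(1/n)$.

Condition on $\xi$ and on the first half of the sample. For a clipped candidate $h$, let $d_h=\|h-g\|_P^2$. Let $\widehat d_h$ be the average of $(Y_i-h(X_i))^2-(Y_i-g(X_i))^2$ over the $n'$ remaining observations. Its mean is $d_h$ and its variance is at most $d_h\mathsf W/n'$, where $\mathsf W=4+(\log n+\kappa L+|\xi|)^2$.

The inequality $(y-d_h/2)_+\le y^2/(2d_h)$, with $y=d_h-\widehat d_h$, gives $\mathbb E(d_h/2-\widehat d_h)_+\le\mathsf W/(2n')$. This bound is trivial if $d_h=0$. For any fixed candidate $h_0$,
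$$d_{\widetilde g}/2\le\widehat d_{h_0}+\sum_h(d_h/2-\widehat d_h)_+.$$
Taking expectations, we obtain $\mathbb E_b\|\widetilde g-g\|_P^2\le C\psi_n+C\log^6n/n\le C\psi_n$. □

**7.8. Proof of Theorem 4(ii).** It suffices to consider estimators $\widehat\theta$ of the level, since $\int\widehat b\,dP$ has no larger risk than $\widehat b$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near $0$. Put
$$\alpha_1=\int|y|^{2s}\chi^2(y)dy,\qquad\alpha_2=A\int|y|^{-a}(1-\chi(y))^2dy.$$
Fix $\eta\in(0,1)$ and define $\delta,\tau>0$ by
$$\delta^2\tau^{2s+1}\alpha_1=(1-\eta)L^2,\qquad\delta^2\tau^{1-a}\alpha_2=(1-\eta)\zeta_n.$$
Then $\tau\to\infty$ and $\delta^2=(1-\eta)(L^2/\alpha_1)^{1-\gamma}(\zeta_n/\alpha_2)^\gamma$. By Lemma 2(iii), $b=\delta\chi(\cdot/\tau)$ belongs to $W^s(L)$ for large $n$. Moreover, $\theta(b)\sim\delta$.

By (5), the sum $\sum_i(1-\chi(X_i/\tau))^2$ has mean equivalent to $n\alpha_2\tau^{1-a}$, which tends to infinity. Its variance is at most its mean. Hence (9) gives
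$$Q\le(1-\eta+o_{\mathbb P}(1))\,2(1-\gamma)\log n.$$
Under $\mathbb P_b$, the log-likelihood ratio with respect to $\mathbb P_0$ equals $Q/2+\sqrt Q\,Z$, with $Z$ standard Gaussian. It is thus smaller than $(1-\eta/2)(1-\gamma)\log n$ with probability tending to one.

Let $E=\{|\widehat\theta|>\eta\delta\}$. The assumption on the risk at $0$ and Markov's inequality give $\mathbb P_0(E)\le n^{-(1-\gamma)+o(1)}$. Consequently,
$$\mathbb P_b(E)\le n^{(1-\eta/2)(1-\gamma)}\,\mathbb P_0(E)+o(1)\to0,$$
and $\mathbb E_b(\widehat\theta-\theta(b))^2\ge(1-\eta-o(1))^2\delta^2$.

Now let $\chi_*(y)=1/(1+|y|^{2s+a})$. We can choose $\chi$ equal to $\chi_*$ for $1/m\le|y|\le m$, above $\chi_*$ for $|y|<1/m$, and below $\chi_*$ for $|y|>m$. As $m\to\infty$, $\alpha_1$ and $\alpha_2$ tend to their values at $\chi_*$. The substitution $z=|y|^{2s+a}$ shows that these values are
$$\frac{2\pi(1-\gamma)}{(2s+a)\sin(\pi\gamma)}\qquad\text{and}\qquad\frac{2\pi A\gamma}{(2s+a)\sin(\pi\gamma)}.$$
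By (6), the ratio $\delta^2/\Delta_n^2$, which does not depend on $n$, then tends to $1-\eta$. Letting $\eta\to0$ ends the proof. □

**7.9. Proof of Proposition 3.** Summing (9) over the $J$ groups proves (3) with $nJ$ in place of $n$ and $J/\rho$ in place of $1/\rho$. The Assouad bound holds with $nJ$ observations once the $\xi_j$ are revealed. With Lemma 1, this gives both lower bounds.

For the upper bounds, predict $\bar\xi=J^{-1}\sum_j\xi_j$ by $(nJ)^{-1}\sum_{i,j}v(X_{i,j})Y_{i,j}$. As in Section 7.1, the risk is at most
$$\frac\rho J(1-\langle v,1\rangle_P)^2+\Big\langle v,\Big(\frac B{nJ}+L^2\Psi\Big)v\Big\rangle_P,$$
whose minimum is $1/(J/\rho+K(nJ/B))$. The overall mean of the responses differs from $\theta(b)+\bar\xi$ by a variable with second moment at most $B/(nJ)$. This gives the bound for the level.

Finally, take an orthonormal basis $(1,v_1,\dots,v_m)$ of $\mathrm{span}(1,e_1,\dots,e_{D_{nJ}})$ in $\mathbb L^2(P)$. Since $\int v_r\,dP=0$, the variables $v_r(X_{i,j})Y_{i,j}$ are uncorrelated. They have mean $\langle b,v_r\rangle_P$ and variance at most $B$. Estimating these coefficients by averages adds at most $CD_{nJ}/(nJ)$ to the risk for the level, approximation error included. □

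## 8. Appendix

**8.1. Classical inequalities.** For a bounded interval $I$, let $[t]_I$ be the Sobolev–Slobodeckij seminorm of order $s$ on $I$. For disjoint intervals, $\sum_I[t]_I^2\le C\|t\|_{H^s(\mathbb R)}^2$. The Sobolev embedding for $s>1/2$ and the Bramble–Hilbert lemma (Dupont and Scott (1980)) give, after rescaling,
$$\sup_It^2\le C\Big(|I|^{-1}\int_It^2+|I|^{2s-1}[t]_I^2\Big),\tag{15}$$
$$\inf_{v\text{ polynomial},\ \deg v<s}\int_I(t-v)^2\le C|I|^{2s}[t]_I^2.\tag{16}$$
We also use the theorem of Stein and Weiss (1958). If a linear map has norm at most $C$ from $\mathbb L^2(u_i)$ to $\mathbb L^2(v_i)$ for weights $u_i,v_i$, $i=0,1$, then it has norm at most $C$ from $\mathbb L^2(u_0^{1-\vartheta}u_1^\vartheta)$ to $\mathbb L^2(v_0^{1-\vartheta}v_1^\vartheta)$, for $0<\vartheta<1$.

**8.2. Sobolev–Hermite norms.**

**Lemma 2.** *Let $s>0$.*

*(i) We have $\|\langle x\rangle^st\|+\|t\|_{H^s(\mathbb R)}\le C\|t\|_s$.*

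*(ii) For every $\eta>0$, there is $T$ such that $\int_{|x|>T}|x|^{2s}t^2\le(1+\eta)\|t\|_s^2$ for all $t\in W^s$.*

*(iii) If $\chi\neq0$ is smooth and compactly supported, then $\|\chi(\cdot/\tau)\|_s^2\sim\tau^{2s+1}\int|y|^{2s}\chi^2(y)dy$ as $\tau\to\infty$.*

*(iv) Consider finitely many intervals $I$ with bounded overlap, such that $|I|\langle x\rangle\le C$ on $I$. Let $\chi_I$ be smooth and supported in $I$, with $|\chi_I^{(q)}|\le C_q|I|^{-q}$ for all $q\ge0$. Then $\|\sum_Ic_I\chi_I\|_s^2\le C'\sum_Ic_I^2|I|^{1-2s}$, where $C'$ depends only on $s$ and on these bounds.*

*Proof.* (i) Fix an integer $r\ge s$. We have $x\varphi_j=\sqrt{j/2}\,\varphi_{j-1}+\sqrt{(j+1)/2}\,\varphi_{j+1}$. Multiplication by $x^r$ is therefore a sum of $2^r$ weighted shifts, whose weights at index $j$ are at most $((j+r)/2)^{r/2}$. Hence $\|x^rt\|^2\le\sum_j(2j+2r)^r|a_j|^2$. Interpolation with Parseval's identity gives
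$$\||x|^st\|^2\le\sum_j(2j+2r)^s|a_j|^2.\tag{17}$$
The unitary Fourier transform multiplies each $a_j$ by a number of modulus one. Thus (17) also holds for the transform of $t$, and (i) follows.

(ii) Write $t=t_1+t_2$, where $t_1$ collects the indices $j\le m$. By (17), $\||x|^st_2\|\le(1+r/m)^{s/2}\|t\|_s$. For fixed $m$, the norm of $|x|^st_1\mathbf 1_{\{|x|>T\}}$ tends to $0$ as $T\to\infty$, uniformly in $\|t\|_s\le1$. Choose $m$, and then $T$.

(iii) Let $H=x^2-d^2/dx^2$, so that $H\varphi_j=(2j+1)\varphi_j$. Let $\mathsf m_\tau$ be the measure with mass $\tau^{-1}\langle\chi(\cdot/\tau),\varphi_j\rangle^2$ at the point $(2j+1)/\tau^2$, for $j\ge0$. For each integer $r\ge0$, its $r$-th moment is
$$\big\langle\chi,(y^2-\tau^{-4}d^2/dy^2)^r\chi\big\rangle\longrightarrow\int y^{2r}\chi^2(y)dy.$$
The limits are the moments of a compactly supported measure, to which $\mathsf m_\tau$ thus converges weakly. Higher moments are bounded, so the moment of order $s$ converges as well. That moment is $\tau^{-2s-1}\|\chi(\cdot/\tau)\|_s^2$.

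(iv) For an even integer $r\ge0$,
$$\|t\|_r=\|H^{r/2}t\|\le C\sum_{j+q\le r}\|x^jt^{(q)}\|.$$
Moreover, $\|x^j\chi_I^{(q)}\|^2\le C|I|^{1-2j-2q}\le C|I|^{1-2r}$ for $j+q\le r$. With bounded overlap, this proves the claim for $r$ in place of $s$. Interpolate between $0$ and an even integer $r>s$. □
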